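# Worst-Client Drift in Federated Douglas–Rachford Splitting: Lower Bounds and Auto-Tuned Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated method iFedDR solves monotone inclusions at a rate independent of the number of clients $N$, when disagreement with the server is measured in mean square. We study how much of this guarantee survives for the worst client. With exact local solves and its default relaxation, iFedDR needs $\Theta(N/\epsilon^2)$ rounds in the worst case to bring every client to relative accuracy $\epsilon$. On a planar bilinear game, one client can drift to order $N^{1/4}$ times the initial distance, and this order is tight. Methods whose clients combine operator values, resolvents and averages with common coefficients need $\Omega(\sqrt N/\epsilon)$ rounds. We overcome this barrier by letting each client tune its own proximal stepsize. With exact local solves and a bound on the initial error, $O(\sqrt{\log N}/\epsilon+\log N)$ rounds suffice. The factor $\sqrt{\log N}$ in this bound cannot be reduced by any deterministic, orthogonally equivariant method whose clients run the same program and whose server sees only averages. All bounds on rounds are worst cases over unrestricted Lipschitz constants.

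## 1 Introduction

Local computation saves communication in federated learning, but it lets client models drift away from the server model. Operator splitting is a principled response. FedSplit (Pathak & Wainwright, 2020) and FedDR (Tran Dinh et al., 2021) arrange the local proximal steps so that solutions correspond to fixed points, however different the clients are.

The iFedDR method (Anonymous, n.d.) extends this approach to minimax problems and general monotone inclusions. It also tunes the local work automatically, through a scalar test at the server. Its main guarantee (Thm. 3.1 there) is that the best of $m$ iterates has residual $O(1/\sqrt m)$, independently of $N$ and of the Lipschitz constants.

That residual is a root mean square over clients, so one client's disagreement can exceed it by a factor $\sqrt N$. This matters when clients keep their local models, or when each operator encodes a requirement that must be respected individually. We therefore ask:

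*Can the guarantee be made to hold for every client?*

For iFedDR it cannot, but a different kind of auto-tuning comes close. Our contributions are the following.

- We show that client drift reappears in iFedDR as a resonance, even with exact local solves and a common solution for all clients. For the default relaxation, we determine up to constants both the largest drift and the number of rounds needed to remove it.
- We prove that momentum, anchoring and adaptive stepsizes cannot remove the polynomial dependence on $N$ while all clients use the same coefficients. The bound is tight and allows unlimited local computation.
- We give a method with client-specific stepsizes whose worst-client drift after $k$ iterations is $O(\sqrt{\log N}/k)$, assuming exact local solves. For a broad class of averaging methods, we prove a matching lower bound when the number of rounds is of order $\log N$. For more rounds, the gap is at most a factor of order $\sqrt{\log N}$.

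### 1.1 Comparison with existing guarantees

The Euclidean residual of Douglas–Rachford splitting (DRS) is $O(1/\sqrt m)$ (Davis & Yin, 2016). Anchoring improves this to $O(1/m)$ (Lieder, 2021; Kim, 2021), which is optimal for nonexpansive fixed-point problems (Park & Ryu, 2022). Recent work treats inexact anchored steps (Yang et al., 2026; Jiang & Yoon, 2026). For the worst client, these Euclidean estimates give $O(\sqrt N/m)$. We know of no better earlier bound for general monotone clients that is independent of their Lipschitz constants. Table 1 summarizes our results, and Appendix A credits the tools we use.

**Table 1:** Worst-case drift of the worst client, relative to the initial error, with $m$ rounds. The iFedDR rows assume exact local solves and $\lambda=1$. Only the second row restricts the local condition number $\kappa$.

| Method or class | Drift | Reference |
|---|---|---|
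| iFedDR, best iterate | $\Theta(\min\{1,\sqrt{N/m}\})$ | Theorem 3.1 |
| iFedDR, peak over the whole run | $\Theta(\min\{\kappa,N^{1/4}\})$ | Theorem 3.1 |
| Best pooled method | $\Theta(\min\{1,\sqrt N/m\})$ | Theorem 4.2, Remark 4.3 |
| Algorithm I, for $m\ge26\log_2(2N)$ | $O(\sqrt{\log N}/m)$ | Theorem 5.1, Remark 5.2 |
| Any anonymous method | $\Omega(1/m)$, and $\Omega(\sqrt{\log N}/m)$ if $m=\Theta(\log N)$ | Theorem 6.2 |

## 2 Problem setup & preliminaries

Write $\operatorname{avg}a_i=\frac1N\sum_{i=1}^Na_i$ and $J_T=(\mathrm{id}+T)^{-1}$. We seek $x\in\mathbb R^n$ with

$$0\in\operatorname{avg}F_i(x)+G(x),\tag{2.1}$$

where client $i$ holds $F_i$ and the server holds $G$.

**Assumption I.** Each $F_i:\mathbb R^n\to\mathbb R^n$ is monotone and $L_i$-Lipschitz, $G$ is maximally monotone, and (2.1) has a solution $x^\star$.

**Progress measure.** Fix $\gamma>0$. Client models $\boldsymbol x=(x_1,\dots,x_N)$ determine a server model and a *worst-client drift*,

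$$\hat p=J_{\gamma G}\big(\operatorname{avg}(x_i-\gamma F_i(x_i))\big),\qquad D(\boldsymbol x)=\max_i\|x_i-\hat p\|.$$

Up to normalization, the vectors $(x_i-\hat p)/\gamma$ are the blocks of the natural residual used to analyze iFedDR. We only replace their root mean square by their maximum.

The drift is also a backward error. The point $\hat p$ solves (2.1) exactly after the argument of each $F_i$ is translated by at most $D(\boldsymbol x)$ and a constant of norm at most $D(\boldsymbol x)/\gamma$ is added to $G$.

**Initial error.** All methods start at the origin. We use

$$R=\|x^\star\|+\gamma\max_i\|F_i(x^\star)\|,\qquad R_1=\|x^\star\|+\gamma\operatorname{avg}\|F_i(x^\star)\|\le R.$$

Relative accuracy $\epsilon$ means $D(\boldsymbol x)\le\epsilon R$, and our lower bounds on rounds concern $\epsilon$ below an absolute constant. Every hard instance below satisfies Assumption I with $G=0$ and $F_i(x^\star)=0$ for all $i$. Thus $R=R_1=\|x^\star\|$ in those instances, and they exist for every $\gamma>0$.

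## 3 The drift of iFedDR

Exact local solves always pass the error test of iFedDR and make its adaptive stepsize equal to one. With the default relaxation $\lambda=1$, the method becomes

$$x_i^k=J_{\gamma F_i}(s_i^k),\qquad \hat p^k=J_{\gamma G}\big(\operatorname{avg}(2x_i^k-s_i^k)\big),\qquad s_i^{k+1}=s_i^k+\hat p^k-x_i^k,\tag{3.1}$$

with $s_i^0=0$. A lower bound for (3.1) therefore limits the guarantees of iFedDR at every error tolerance.

**Theorem 3.1.** *Let $D_k=D(\boldsymbol x^k)$ for the iterates (3.1), and let $\kappa=1+\gamma\max_iL_i$.*

*(i) Under Assumption I, for every $k\ge0$,*
$$D_k\le6R\,\frac{\min\{k+1,\kappa^2,\sqrt N\}}{\sqrt{k+1}}\le6R\min\{\kappa,N^{1/4}\}.$$

*(ii) For $N\ge9$ and $1\le k\le\sqrt N-2$, there is a bilinear game on $\mathbb R^2$ with $\gamma L_i\le\sqrt{k+2}$ for all $i$ and*
$$D_k\ge\tfrac1{10}R\sqrt{k+2}.$$

*(iii) For $N\ge4$ and $m\ge1$, there is a bilinear game on $\mathbb R^4$ with*
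$$\min_{0\le k\le m}D_k\ge\tfrac1{20}R\min\{1,\sqrt{N/m}\}.$$

In (ii), $N-1$ clients share a weak skew operator, which makes the server model spiral slowly toward the solution. The remaining client holds the inverse operator. Its state naturally rotates at the frequency of that spiral, so the server drives it at resonance. The proof is in Appendix B.

**Remark 3.2.** *(i) A second price of large stepsizes.* Increasing $\gamma$ is known to make the local problems harder. It can also amplify drift. For $N\ge9$ and a prescribed bound $\kappa\ge3$, taking $k+2=\lfloor\min\{(\kappa-1)^2,\sqrt N\}\rfloor$ shows that the worst-case peak is $\Theta(R\min\{\kappa,N^{1/4}\})$.

*(ii) Sustained growth needs a non-gradient operator.* If $F_i$ is the gradient of a convex function, then $\sum_{k<m}\|x_i^k-x^\star\|^2\le(m+1)R^2$ (Appendix B). In the game of Theorem 3.1(ii), the drift is of order $R\sqrt k$ throughout rounds $k/2,\dots,k$. □

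## 4 A lower bound for pooled methods

The adaptive quantities of iFedDR are sums over clients, and all clients receive the same value. The following class captures this feature.

**Definition 4.1 (Pooled method).** Let $G=0$. A pooled method stores tuples $(v_1,\dots,v_N)$, initially only the zero tuple. At no cost it may

- form a linear combination of stored tuples with arbitrary real coefficients;
- map a stored tuple to $(F_i(v_i))_i$, or to $(J_{\eta F_i}(v_i))_i$ for any $\eta>0$.

In one communication round it may form $(\operatorname{avg}v_i,\dots,\operatorname{avg}v_i)$ for any number of already stored tuples. Its output is a stored tuple.

The coefficients may be random and may even depend on the whole instance. The class contains iFedDR with any relaxation, either with exact solves or with gradient solvers that share their parameters. It also contains the full-participation versions of FedSplit and FedDR, with or without anchoring, restarts or Anderson acceleration.

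**Theorem 4.2.** *For $N\ge3$ and $m\ge1$, there are convex quadratic client objectives on $\mathbb R^{2m+2}$ such that the output of every pooled method after $m$ rounds satisfies*
$$D(\boldsymbol x)\ge\tfrac1{23}R\min\{1,\sqrt N/m\}.$$

The proof is in Appendix C.

**Remark 4.3 (Tightness).** Let $\mathcal T$ be nonexpansive on a Hilbert space, with fixed point $s^\star$. The iteration $s^0=0$, $s^{k+1}=\frac{k+1}{k+2}\mathcal Ts^k$ satisfies $\|s^m-\mathcal Ts^m\|\le2\|s^\star\|/(m+1)$ (Lieder, 2021). Applied to the update (3.1), it is a pooled method with drift at most $2R\sqrt N/(m+1)$. The first iterate of (3.1) has drift at most $2R$. □

## 5 Auto-tuning the proximal stepsize

Theorem 4.2 suggests giving the clients different coefficients. In Algorithm I, a client's proximal penalty stiffens as it moves away from the server's point. The server checks that the average stiffness stays moderate. As in iFedDR, a failed scalar test triggers a recomputation.

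**Algorithm I** (Anchored splitting with client-tuned stepsizes)

**Require** $\rho_0>0$. Set $r=\log_2(2N)$, $\beta=1/(6\sqrt r)$, $\rho=\rho_0$, $p^0=0$ and $y_i^0=0$.

**Repeat for** $k=1,2,\dots$, with $t_k=(k-1)/k$:

**I.1.** The server computes
$$p^k=J_{\beta\gamma G}\big(t_k(p^{k-1}-\beta\gamma\operatorname{avg}y_i^{k-1})\big)$$
and broadcasts $c^k=2p^k-t_kp^{k-1}$.

**I.2.** Each client finds the point $x_i$ satisfying
$$F_i(x_i)-t_ky_i^{k-1}+\frac{\beta\theta_i}{\gamma}(x_i-c^k)=0,\qquad\theta_i=\Big(\frac{k\|x_i-c^k\|}{\rho}\Big)^{2r},\tag{5.1}$$
and sends $(F_i(x_i),\theta_i)$.

**I.3.** **If** $\operatorname{avg}\theta_i\le2$, accept: $x_i^k=x_i$ and $y_i^k=F_i(x_i)$.

**I.4.** **Else** replace $\rho$ by $2^{1/(2r)}\rho$ and return to I.2.

**Client subproblem.** The left side of (5.1) is a continuous, strictly monotone and coercive function of $x_i$, so it has a unique zero. When $\theta_i>0$, this zero is a resolvent step with stepsize $\gamma_i=\gamma/(\beta\theta_i)$:
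$$x_i=J_{\gamma_iF_i}(c^k+\gamma_it_ky_i^{k-1}).$$
Each client thus determines its stepsize locally. Every execution of I.2 counts as one communication round.

**Theorem 5.1.** *Suppose that Assumption I holds and (5.1) is solved exactly. Then, for every $k\ge1$,*
$$D(\boldsymbol x^k)\le\frac{7(\rho_0+52\sqrt r\,R_1)}{k}.$$
*Over the entire run, Step I.4 is executed at most $r+2r\log_2(1+52\sqrt r\,R_1/\rho_0)$ times.*

The proof is in Appendix D.

**Remark 5.2.** *(i) Communication complexity.* With $\rho_0=\sqrt r\,R$, at most $13r$ rounds are repeated. After $m\ge26r$ rounds, the last accepted iterate has drift at most $742\sqrt r\,R/m$. Hence $O(\sqrt{\log N}/\epsilon+\log N)$ rounds suffice. The same statements hold with any upper bound on $R_1$ in place of $R$. We have not optimized the constants.

*(ii) Tuning.* Neither the horizon nor the $L_i$ are needed. The bound on repeats grows only logarithmically when $\rho_0$ is too small.

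*(iii) Messages.* Each client uploads one vector and one scalar per round, and the server uses only their averages. □

## 6 Limits of auto-tuning

We now allow arbitrary nonlinear local computation.

**Definition 6.1 (Anonymous method).** Let $G=0$. In each round, every client computes a finite list of vectors and scalars from the public history and its own operator, which it knows completely. The averages of these lists are appended to the history, which is initially empty. The outputs $x_i$ are computed from the same information.

All clients use the same deterministic rules, and the rules are orthogonally equivariant. That is, for orthogonal $U$, replacing $F_i$ by $UF_iU^\top$ and each public vector $v$ by $Uv$ multiplies the computed vectors by $U$ and preserves the scalars.

The rules may depend on $N$, $m$, $\gamma$ and $R$. For $G=0$, both (3.1) and Algorithm I are anonymous, since clients can reproduce the server's computations from the history.

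**Theorem 6.2.** *Let $m\ge1$. For each of the following bounds, there are convex quadratic client objectives on $\mathbb R^{m+2}$ on which the output of every anonymous method after $m$ rounds satisfies it.*

*(i) $D(\boldsymbol x)\ge R/(5K\sqrt{m+1})$, if $K\ge1$ is an integer and $N\ge4K2^{m/K}$.*

*(ii) $D(\boldsymbol x)\ge R/(4(m+2))$, if $N\ge2$.*

In (i), geometrically rarer groups of clients hold successive equations. Groups that have not yet been reached behave identically, and their messages telescope in the average. Part (ii) adapts the standard two-machine chain. The proofs are in Appendix E.

**Remark 6.3.** Fix $C>0$ and take $K=\lceil2C\rceil$. For $N\ge16K^2$ and $m=\lfloor C\log_2N\rfloor\ge1$, part (i) gives drift $\Omega(R/\sqrt{\log N})$. Consequently, an anonymous guarantee of $c(N)/\epsilon+O(\log N)$ rounds for all $\epsilon$ forces $c(N)=\Omega(\sqrt{\log N})$. □

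## 7 Conclusion

A small mean-square residual can hide a large drift. For the worst client, exact iFedDR with its default relaxation needs $\Theta(N/\epsilon^2)$ rounds, and the best pooled method needs $\Theta(\sqrt N/\epsilon)$. Client-tuned stepsizes reduce this to $O(\sqrt{\log N}/\epsilon+\log N)$.

Two questions remain open. For $m\gg\log N$, our upper and lower bounds for anonymous methods differ by a factor of up to $\sqrt{\log N}$. We also have not analyzed inexact solutions of (5.1) or their local cost.

## References

Anonymous. iFedDR: Auto-tuning local computation with inexact Douglas-Rachford splitting in federated learning. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

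D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 2016. arXiv:1406.4834.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*, 2024.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 2021.

E. Laude and P. Patrinos. Anisotropic proximal point algorithm. Preprint, 2023.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

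M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

Y. Nesterov. Inexact accelerated high-order proximal-point methods. *Math. Program.*, 2023.

J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

Q. Tran Dinh, N. H. Pham, D. Phan, and L. Nguyen. FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

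B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan, and T. Goldstein. Adaptive consensus ADMM for distributed optimization. *ICML*, 2017.

L. Yang, H. Lan, D. Hou, L. Liang, and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

# Appendix

In all proofs we take $\gamma=1$, which amounts to replacing $F_i$ and $G$ by $\gamma F_i$ and $\gamma G$. When $G=0$ we have $\operatorname{avg}F_i(x_i)=\operatorname{avg}(x_i-\hat p)$. With $D=D(\boldsymbol x)$, it follows that

$$\|\operatorname{avg}F_i(x_i)\|\le D,\qquad\|x_i-x_j\|\le2D.\tag{$*$}$$

## A Related works

With $\theta_i$ frozen at one, Algorithm I is the primal-dual method of Chambolle & Pock (2011) with the anchoring of Halpern (1967). Applying monotonicity to consecutive iterates is the usual way to analyze anchoring (Diakonikolas, 2020; Kim, 2021). Power penalties appear in high-order and anisotropic proximal methods (Nesterov, 2023; Laude & Patrinos, 2023).

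Handling a maximum at logarithmic cost through non-Euclidean geometry is classical for objective values and gaps (Nesterov, 2005; Nemirovski, 2004). Diakonikolas & Guzmán (2024) treat gradient norms of convex functions in such geometries. Our addition is a last-iterate bound for monotone clients with separable local steps, in which a scalar test replaces exact normalization of the weights.

Client-specific penalties were used by Xu et al. (2017), with a weighted Euclidean analysis. Mohri et al. (2019) protect the worst client by changing the objective, whereas we keep problem (2.1).

The Chebyshev argument in Appendix C follows Nemirovski (1992). What we add is a realization of the spectrum in which one client is highly sensitive to every slow mode. The chain in Theorem 6.2(ii) is adapted from Arjevani & Shamir (2015) and Woodworth & Srebro (2016).

## B Proofs for iFedDR

**Proof of Theorem 3.1(i).** Equip tuples with the norm $\|\boldsymbol s\|_2^2=\operatorname{avg}\|s_i\|^2$. The DRS map $\boldsymbol s^k\mapsto\boldsymbol s^{k+1}$ is firmly nonexpansive (Lions & Mercier, 1979). It fixes $s_i^\star=x^\star+F_i(x^\star)$, and $\|s_i^\star\|\le R$.

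Let $d_i^k=s_i^{k+1}-s_i^k=\hat p^k-x_i^k$. Firm nonexpansiveness makes $\|\boldsymbol d^k\|_2$ nonincreasing, with $\sum_k\|\boldsymbol d^k\|_2^2\le R^2$. Hence
$$\|\boldsymbol d^k\|_2\le R/\sqrt{k+1},\qquad D_k\le R\sqrt{N/(k+1)}.$$

The map $\boldsymbol s^k\mapsto\hat p^k$ is nonexpansive. Therefore $\|\hat p^k-x^\star\|\le R$ and $\|\hat p^k-\hat p^{k-1}\|\le R/\sqrt k$. Since $\|x_i^0-x^\star\|\le R$, we also have $D_0\le2R$.

Put $Q_i=\mathrm{id}-J_{F_i}$. If $s=x+F_i(x)$ and $s'=x'+F_i(x')$, monotonicity gives
$$\|s-s'\|^2\ge\|x-x'\|^2+\|F_i(x)-F_i(x')\|^2.$$
So $Q_i$ has Lipschitz constant at most $L_i/\sqrt{1+L_i^2}\le q:=1-1/(2\kappa^2)$. From $s_i^{k+1}=Q_i(s_i^k)+\hat p^k$ we obtain $D_k\le qD_{k-1}+R/\sqrt k$. Thus
$$D_k\le\sum_{j=0}^kq^{k-j}b_j,\qquad b_0=2R,\quad b_j=R/\sqrt j\ \ (j\ge1).$$
The two factors are oppositely ordered in $j$, and $\sum_{j\le k}b_j\le3R\sqrt{k+1}$. Chebyshev's sum inequality gives
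$$D_k\le\frac{\min\{k+1,2\kappa^2\}}{k+1}\cdot3R\sqrt{k+1}.$$
This proves the first inequality. The second follows from $\min\{a,b\}\le\sqrt{ab}$. □

For the lower bounds, identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $\mathrm ia$, for real $a$, is the saddle operator of $(u,v)\mapsto-auv$. Define
$$\phi=\arcsin N^{-1/2},\qquad h_k(\vartheta)=\sin\vartheta\cos^k\vartheta.$$

**Lemma B.1.** *Let $0<\alpha<\pi/2$, $G=0$, and*
$$F_1(x)=\mathrm i\cot\alpha\,(x+1),\qquad F_j(x)=-\mathrm i\tan\alpha\,(x+1)\quad(j\ge2).$$
*Then $x^\star=-1$ is a common zero, and*
$$|d_1^k|=\frac{\sqrt N}{2}\Big|e^{\mathrm i(k+2)\phi}h_k(\alpha+\phi)-e^{-\mathrm i(k+2)\phi}h_k(\alpha-\phi)\Big|.$$

*Proof.* Measure all points from $x^\star$ and put $c=e^{2\mathrm i\alpha}$. The resolvent multiplies by $(1-c)/2$ for client 1 and by $(1+c)/2$ for the others. Let $t$ be the state of client 1 and $s$ the common state of the others. Both start at $1$, and (3.1) reads
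$$\hat p=c(s\cos^2\phi-t\sin^2\phi),\qquad s^+=\tfrac{1-c}2s+\hat p,\qquad t^+=\tfrac{1+c}2t+\hat p.$$
The variables $w_\pm=s\cos\phi\pm\mathrm it\sin\phi$ start at $e^{\pm\mathrm i\phi}$. Substitution shows that each step multiplies them by
$$\nu_\pm=\tfrac12(1+ce^{\pm2\mathrm i\phi})=e^{\mathrm i(\alpha\pm\phi)}\cos(\alpha\pm\phi).$$
Now insert $t=(w_+-w_-)/(2\mathrm i\sin\phi)$ and $\nu_\pm-1=\mathrm ie^{\mathrm i(\alpha\pm\phi)}\sin(\alpha\pm\phi)$ into $d_1^k=t^{k+1}-t^k$. □

We use $1\le\sqrt N\phi\le\pi/2$ and
$$h_j(\eta)\ge\tfrac2\pi\eta\,(1-\eta^2/2)^j\ge\eta/\pi\qquad\text{if }0<\eta\le1,\ j\eta^2\le1.\tag{B.1}$$

**Proof of Theorem 3.1(ii).** Take $\eta=(k+2)^{-1/2}$ and $\alpha=\phi+\eta$. Since $\phi<0.34$ and $\eta<0.58$, we have $\alpha+\phi<\pi/2$ and $\tan\alpha<\sqrt3$. Also $\cot\alpha\le1/\eta$. Both Lipschitz constants are therefore at most $\sqrt{k+2}$.

For $j\le k$ we have $(j+2)\phi\le\pi/2$ and $h_j(\alpha+\phi)\ge0$. Keeping only the imaginary part in Lemma B.1 gives
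$$D_j\ge\frac{\sqrt N}2\sin((j+2)\phi)\,h_j(\eta)\ge\frac{j+2}{\pi^2\sqrt{k+2}}.$$
Set $j=k$ and note that $R=1$. □

**Proof of Theorem 3.1(iii).** Let $\eta=\min\{\phi,m^{-1/2}\}$. Take the direct sum of the games with $\alpha=\phi$ and $\alpha=\phi+\eta$, so that $R=\sqrt2$. Let $a_k$ and $a_k'$ be the drifts of client 1 in the two components.

Since $N\ge4$, we have $2\phi+\eta\le\pi/2$. Moreover $\sin(2\phi+\eta)\le2\sin2\phi$, so $0\le h_k(2\phi+\eta)\le2h_k(2\phi)$. Lemma B.1 yields
$$a_k=\tfrac{\sqrt N}2h_k(2\phi),\qquad a_k'\ge\tfrac{\sqrt N}2h_k(\eta)-2a_k.$$
For $k\le m$, (B.1) gives
$$\sqrt5\,D_k\ge2a_k+a_k'\ge\frac{\sqrt N\eta}{2\pi}\ge\frac{\min\{1,\sqrt{N/m}\}}{2\pi}.$$
The claim follows because $2\pi\sqrt{10}<20$. □

**Proof of Remark 3.2(ii).** A proximal map is the gradient of a convex function $\varphi$ and is 1-Lipschitz. Let $H(s)=\varphi(s)-\varphi(s_i^\star)-\langle x^\star,s-s_i^\star\rangle$. Then $H\ge0$, $H(0)\le R^2/2$ and $\nabla H(s_i^k)=x_i^k-x^\star$. The descent lemma gives
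$$H(s_i^{k+1})\le H(s_i^k)-\tfrac12\|x_i^k-x^\star\|^2+\tfrac12\|\hat p^k-x^\star\|^2.$$
Sum over $k<m$ and use $\|\hat p^k-x^\star\|\le R$. □

## C Proof of Theorem 4.2

**The spectrum.** For $j=0,\dots,m$, let
$$\mu_j=\tfrac16\big(\cosh(1/m)-\cos(j\pi/m)\big)\in\big[\tfrac1{12m^2},\tfrac12\big].$$
Let $\ell_j$ be the Lagrange basis polynomials for these nodes. The sign of $\ell_j(0)$ is $(-1)^j$. With $T_m$ the Chebyshev polynomial, $T_m(\cosh(1/m)-6\mu)$ equals $(-1)^j$ at $\mu_j$ and $\cosh1$ at zero. Hence the weights $w_j=|\ell_j(0)|/\cosh1$ sum to one.

For every polynomial $\chi$ of degree at most $m$ with $\chi(0)=1$, Jensen's inequality and interpolation give
$$\sum_jw_j\chi(\mu_j)^2\ge\Big(\sum_jw_j|\chi(\mu_j)|\Big)^2\ge\frac1{\cosh^21}.\tag{C.1}$$

**The clients.** Split $\mathbb R^{2m+2}$ into orthogonal planes with orthonormal bases $(e_j,f_j)$. Set $n_j=\lceil N\mu_j/2\rceil$, so that $2\le2n_j\le N-1$. Choose $\vartheta_j$ with
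$$\cos^2\vartheta_j=\frac{N\mu_j}{2n_j}\ge\tfrac12\min\{1,N\mu_j\}\ge\tfrac1{24}\min\{1,N/m^2\}.\tag{C.2}$$
On plane $j$, define $P_i$ to be

- the orthogonal projection onto $e_j\cos\vartheta_j+f_j\sin\vartheta_j$ if $i\le n_j$;
- the orthogonal projection onto $e_j\cos\vartheta_j-f_j\sin\vartheta_j$ if $n_j<i\le2n_j$;
- zero otherwise.

Then $P_N=0$, and $M=\operatorname{avg}P_i$ satisfies $Me_j=\mu_je_j$. Let $1/L$ be the smallest positive eigenvalue of $M$, and put
$$x^\star=\sum_j\sqrt{w_j}\,e_j,\qquad F_i(x)=LP_i(x-x^\star).$$
Thus $R=1$. Since $\ker M\subseteq\ker P_1$, every $v$ satisfies $\|P_1v\|\le L\|Mv\|$.

**What a pooled method can reach.** Let $V_k=\operatorname{span}\{Mx^\star,\dots,M^kx^\star\}$, with $V_0=\{0\}$. After $k$ rounds, every stored tuple has the form
$$v_i=a+P_ib,\qquad a\in V_k,\quad b\in V_k+\mathbb Rx^\star.$$
Free operations preserve this form because
$$P_i(v_i-x^\star)=P_i(a+b-x^\star),\qquad J_{\eta F_i}(v)=v-\frac{\eta L}{1+\eta L}P_i(v-x^\star).$$
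Averaging produces $a+Mb\in V_{k+1}$, which completes the induction.

**The drift.** Write the output as $x_i=a+P_ib$ with $a\in V_m$. By $(*)$,
$$\|P_1b\|=\|x_1-x_N\|\le2D,\qquad\|P_1(a+b-x^\star)\|\le L\|M(a+b-x^\star)\|\le D.$$
Therefore $\|P_1(x^\star-a)\|\le3D$. Now $x^\star-a=\chi(M)x^\star$ for a polynomial as in (C.1). Using (C.2),
$$9D^2\ge\sum_jw_j\chi(\mu_j)^2\cos^2\vartheta_j\ge\frac{\min\{1,N/m^2\}}{24\cosh^21}.$$
Finally, $3\sqrt{24}\cosh1<23$. □

## D Proof of Theorem 5.1

For any trial in iteration $k$, define
$$e_i=k(c^k-x_i),\qquad Y_i=kF_i(x_i)-(k-1)y_i^{k-1}.$$
Then (5.1) says that
$$Y_i=\beta\theta_ie_i,\qquad\|e_i\|^2=\rho^2\theta_i^{1/r}.\tag{D.1}$$

**Lemma D.1 (Repeated rounds).** *Every iteration ends after finitely many trials. If it increases $\rho$, its accepted trial satisfies $\operatorname{avg}\theta_i>1$.*

*Proof.* Fix a client and compare two consecutive trials, marking the second with primes. Monotonicity of $F_i$ gives $\langle Y-Y',e-e'\rangle\le0$. By (D.1) and Cauchy–Schwarz,
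$$(\theta\|e\|-\theta'\|e'\|)(\|e\|-\|e'\|)\le0.$$
If $\|e'\|<\|e\|$, then $\theta'<\theta$ and this product is positive. Hence $\|e'\|\ge\|e\|$. Because $(\rho'/\rho)^{2r}=2$, we obtain $\theta'\ge\theta/2$. A rejected trial has $\operatorname{avg}\theta_i>2$, which proves the second claim.

The same inequality gives $\theta'\|e'\|\le\theta\|e\|$ when $\|e'\|>\|e\|$, and this is immediate when the norms agree. So $\theta\|e\|=\rho\,\theta^{1+1/(2r)}$ stays bounded over the trials. If they never ended, every $\theta_i$ would tend to zero and the test would pass. □

From now on, the index $k$ marks accepted values, and $\rho_k$ is the accepted radius. Set $e_i^0=Y_i^0=0$ and $\theta_i^0=0$. Write $\delta a=a^k-a^{k-1}$ for a backward difference, and define
$$\bar Y^k=\operatorname{avg}Y_i^k,\qquad M_k=\operatorname{avg}(\theta_i^k)^{1+1/r},\qquad\psi_k=\rho_k^2\,\frac{M_k+r}{r+1}.$$

**Lemma D.2 (Changing stepsizes).** *For $k\ge1$,*
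$$\operatorname{avg}\langle\delta e_i,Y_i^k\rangle\ge\tfrac\beta2\big(\delta\psi+\|\delta\bar Y\|^2\big).$$

*Proof.* Abbreviate $a_i=\theta_i^k$ and $b_i=\theta_i^{k-1}$. For $h(t)=\frac r{r+1}t^{1+1/r}$, consider the Bregman distance
$$B_i=h(a_i)-h(b_i)-h'(b_i)(a_i-b_i)=a_i\big(a_i^{1/r}-b_i^{1/r}\big)-\frac{a_i^{1+1/r}-b_i^{1+1/r}}{r+1}.$$
Since $r\ge1$, the function $h''(t)=t^{1/r-1}/r$ is nonincreasing. Bounding it below by its value at $\max\{a_i,b_i\}$ gives
$$(a_i-b_i)^2b_i^{1/r}\le2r(a_i+b_i)B_i,\tag{D.2}$$
which also holds when $a_i=b_i=0$. Put $A=\operatorname{avg}a_i\|\delta e_i\|^2$ and $B=\rho_{k-1}^2\operatorname{avg}B_i$. By (D.1),
$$\begin{aligned}
\tfrac2\beta\operatorname{avg}\langle\delta e_i,Y_i^k\rangle
&=A+\operatorname{avg}a_i\big(\rho_k^2a_i^{1/r}-\rho_{k-1}^2b_i^{1/r}\big)\\
&=A+B+\delta(\rho^2)\,M_k+\rho_{k-1}^2\frac{\delta M}{r+1}\\
&=A+B+\delta\psi+\frac r{r+1}\,\delta(\rho^2)\,(M_k-1).
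\end{aligned}$$
The last term is nonnegative. Indeed, $\rho$ never decreases, and if it increased, Lemma D.1 and Jensen's inequality give $M_k\ge1$.

It remains to show that $\|\delta\bar Y\|^2\le A+B$. We have
$$\delta Y_i=\beta\big(a_i\,\delta e_i+(a_i-b_i)e_i^{k-1}\big).$$
Both $\operatorname{avg}a_i$ and $\operatorname{avg}b_i$ are at most $2$. Cauchy–Schwarz and (D.2) give
$$\|\delta\bar Y\|\le\beta\big(\sqrt{2A}+\sqrt{8rB}\big)\le\beta\sqrt{(2+8r)(A+B)}\le\sqrt{A+B}.\qquad\square$$

**Proof of Theorem 5.1.** *Step 1: primal-dual form.* Let $P^k=kp^k-(k-1)p^{k-1}$ and $P^0=0$. Step I.1 provides $g^k\in G(p^k)$ with
$$P^k/\beta+kg^k+(k-1)\operatorname{avg}y_i^{k-1}=0.$$
Use the inner product $\langle(p,\boldsymbol y),(p',\boldsymbol y')\rangle=\langle p,p'\rangle+\operatorname{avg}\langle y_i,y_i'\rangle$. Set $z^0=v^0=0$ and, for $k\ge1$,
$$z^k=(p^k,\boldsymbol y^k),\qquad v^k=\big(g^k+\operatorname{avg}y_i^k,\ (x_i^k-p^k)_i\big).$$
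The definitions give
$$kz^k-(k-1)z^{k-1}=(P^k,\boldsymbol Y^k),\qquad kv^k=\big(\bar Y^k-P^k/\beta,\ (P^k-e_i^k)_i\big).\tag{D.3}$$
For $j,k\ge1$, the cross terms cancel in
$$\langle v^k-v^j,z^k-z^j\rangle=\langle g^k-g^j,p^k-p^j\rangle+\operatorname{avg}\langle x_i^k-x_i^j,y_i^k-y_i^j\rangle\ge0.$$
The same calculation with $z^\star=(x^\star,(F_i(x^\star))_i)$ gives $\langle v^k,z^k-z^\star\rangle\ge0$.

*Step 2: telescoping.* Let $E_k=k\langle v^k,z^k\rangle$. Expanding both sides shows that
$$\langle kv^k-(k-1)v^{k-1},\,kz^k-(k-1)z^{k-1}\rangle=\delta E+k(k-1)\langle\delta v,\delta z\rangle.$$
The last term is nonnegative. By (D.3), Young's inequality and Lemma D.2,
$$\begin{aligned}
\delta E&\le\langle\delta\bar Y-\delta P/\beta,P^k\rangle+\langle\delta P,\bar Y^k\rangle-\operatorname{avg}\langle\delta e_i,Y_i^k\rangle\\
&=\delta\Big(\langle P,\bar Y\rangle-\frac{\|P\|^2}{2\beta}\Big)+\langle\delta P,\delta\bar Y\rangle-\frac{\|\delta P\|^2}{2\beta}-\operatorname{avg}\langle\delta e_i,Y_i^k\rangle\\
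&\le\delta\Big(\langle P,\bar Y\rangle-\frac{\|P\|^2}{2\beta}-\frac\beta2\psi\Big).
\end{aligned}$$
Moreover, $\psi_k-\psi_0\ge\frac r{r+1}(\rho_k^2-\rho_0^2)\ge\frac12(\rho_k^2-\rho_0^2)$. Summing gives
$$E_k\le\langle P^k,\bar Y^k\rangle-\frac{\|P^k\|^2}{2\beta}-\frac\beta4(\rho_k^2-\rho_0^2).\tag{D.4}$$

*Step 3: bounding every client.* Acceptance implies $\theta_i^k\le2N=2^r$. Hence
$$\|e_i^k\|\le\sqrt2\,\rho_k,\qquad\|\bar Y^k\|\le2\sqrt2\,\beta\rho_k\le\rho_k/2.$$
Put $X=\|P^k\|/\beta$ and $S=(X^2+(\rho_k-X)^2)^{1/2}$. Then $X\le S$ and $\rho_k\le\sqrt2S$. By (D.3),
$$k\|g^k+\operatorname{avg}y_i^k\|\le\tfrac{13}6S,\qquad k\max_i\|x_i^k-p^k\|\le\tfrac{13}6S.\tag{D.5}$$
Thus $E_k\ge\langle kv^k,z^\star\rangle\ge-\frac{13}6SR_1$. On the other hand, (D.4) gives
$$E_k\le\tfrac\beta4\big(2X\rho_k-2X^2-\rho_k^2+\rho_0^2\big)=\tfrac\beta4(\rho_0^2-S^2).$$
Together these imply $S^2\le\rho_0^2+52\sqrt r\,R_1S$, and so
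$$S\le\rho_0+52\sqrt r\,R_1.$$

Compare $\hat p=J_G(\operatorname{avg}(x_i^k-y_i^k))$ with $p^k=J_G(p^k+g^k)$. Nonexpansiveness and (D.5) give
$$D(\boldsymbol x^k)\le2\max_i\|x_i^k-p^k\|+\|g^k+\operatorname{avg}y_i^k\|\le7S/k.$$
The number of repeats through iteration $k$ equals $2r\log_2(\rho_k/\rho_0)$. The bound $\rho_k\le\sqrt2S$ completes the proof. □

## E Proof of Theorem 6.2

Let $V_k=\operatorname{span}\{e_1,\dots,e_k\}$, where the $e_j$ are coordinate vectors and $V_0=\{0\}$. Equivariance has the following consequence. An orthogonal map that commutes with $F_i$ and fixes all public vectors also fixes every vector computed by client $i$.

**Proof of (i).** Use the orthonormal basis $e_1,\dots,e_{m+1},f$. For $j=1,\dots,m+1$, let
$$c_j=2^{\lfloor(m+1-j)/K\rfloor},\qquad n_j=c_j+\dots+c_{m+1},\qquad n_{m+2}=0.$$
Each power of two occurs at most $K$ times. Hence $n_j\le2Kc_j$ and $2n_1\le N$. Define
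$$u_j^\pm=\frac{n_je_j-n_{j+1}e_{j+1}}{c_j}\pm b_jf,$$
omitting the term with coefficient $n_{m+2}=0$. The fraction has squared norm at most $8K^2$, so we can choose $b_j>0$ with $\|u_j^\pm\|=4K$.

For each $j$ and each sign, give $c_j$ clients the operator
$$F(x)=Lu_j^\pm\big(\langle u_j^\pm,x\rangle-1\big),\qquad L=N(m+1).$$
Call these clients *type $j$*. All remaining clients have $F=0$. The point $x^\star=e_1+\dots+e_{m+1}$ is a common zero, so $R=\sqrt{m+1}$.

We claim that all public vectors lie in $V_k$ after $k\le m$ rounds. Suppose this holds for some $k<m$, and consider one vector entry of the next message. A client with $F=0$ sends a vector in $V_k$. A client holding $u_j^\pm$ sends a vector in $V_k+\mathbb Ru_j^\pm$, since reflection in this subspace preserves its information. There are two cases.

- For $j\le k$, the reflection $f\mapsto-f$ exchanges the messages of the two signs. Their sum therefore lies in $V_{k+1}$.
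- For $j>k$, all the $u_j^\pm$ are orthogonal to $V_k$ and have equal norm. Orthogonal maps fixing $V_k$ carry any one of them to any other. These clients therefore send $v+\alpha u_j^\pm$ with a common $v\in V_k$ and a common $\alpha$. Their sum lies in $V_{k+1}$ because
$$\sum_{j>k}c_j(u_j^++u_j^-)=2n_{k+1}e_{k+1}.$$

This proves the claim.

Let $x_j^\pm$ be the outputs of type $j$. By reflection, $a_j=\langle u_j^\pm,x_j^\pm\rangle-1$ does not depend on the sign. With $a_0=0$,
$$\langle\operatorname{avg}F_i(x_i),e_j\rangle=\frac{2Ln_j}N(a_j-a_{j-1}).$$
Since $n_j\ge1$, $(*)$ and the choice of $L$ give $|a_{m+1}|\le D/2$.

As above, $x_{m+1}^\pm=v+\alpha u_{m+1}^\pm$ with $v\in V_m$. Hence $a_{m+1}=16K^2\alpha-1$. These two outputs differ by $2\alpha b_{m+1}f$, and $b_{m+1}^2=16K^2-1\ge15K^2$. So $(*)$ gives $|\alpha|\le D/(\sqrt{15}K)$. It follows that
$$1\le|a_{m+1}|+16K^2|\alpha|\le\frac D2+\frac{16KD}{\sqrt{15}}\le5KD.$$
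This is the claim, since $R=\sqrt{m+1}$. □

**Proof of (ii).** Let $n=m+2$, and write $x(j)$ for the coordinates of $x$, with the convention $x(0)=1$. Call the equation $x(j)=x(j-1)$ *link $j$*, for $1\le j\le n$. Let $C_1$ and $C_2$ be the affine subspaces defined by the odd and even links, respectively.

Give clients $i=1,2$ the operators $F_i=L(\mathrm{id}-\Pi_{C_i})$, where $\Pi$ denotes projection. Give all other clients the zero operator. Then $x^\star=(1,\dots,1)$ and $R=\sqrt n$.

The normals of the links are linearly independent. For sufficiently large $L$, all outputs therefore satisfy
$$\operatorname{dist}(x_i,C_i)\le\|\operatorname{avg}F_j(x_j)\|\le D\qquad(i=1,2).$$
Consequently $\operatorname{dist}(\hat p,C_i)\le2D$.

Suppose the public vectors lie in $V_k$, with $k\le m$. Each client lacks some link $j\in\{k+1,k+2\}$. Negating coordinates $j,\dots,n$ commutes with its operator and fixes the history. Every vector it computes thus lies in $V_{k+1}$.

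By induction, the public vectors lie in $V_m$ after $m$ rounds. The same reflections then place $x_i$ and $F_i(x_i)$ in $V_{m+1}$, so $\hat p(n)=0$. Cauchy–Schwarz gives
$$8D^2\ge\sum_{i=1}^2\operatorname{dist}^2(\hat p,C_i)\ge\frac12\sum_{j=1}^n\big(\hat p(j)-\hat p(j-1)\big)^2\ge\frac1{2n}.$$
Hence $D\ge1/(4\sqrt n)=R/(4n)$. □

*Additional reference.* F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.
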